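# On the Worst-Case Gap of Doubly-Positive Quartic Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a nonnegative quadratic form is maximized over a box, no valid strengthening lowers the basic semidefinite bound by more than a fraction $1-2/\pi$. Fu, Ge and Ye proposed a quartic counterpart of this bound, built on sums of fourth powers, and a doubly-positive version with the same value. We determine the accuracy of these bounds when the box $[-1,1]^n$ is the only constraint. For nonnegative quartic forms, the worst-case ratio to the true maximum is $\Theta(\sqrt n)$, and sums of squares attain this order. The order is unchanged if one imposes complete positivity in the shifted variables and adds any $2^{\sqrt n}$ valid cuts of degree at most four, chosen independently of the objective. Adding the localizing matrices of the box instead lowers the ratio to $\Theta(n^{2/5})$, with or without complete positivity. For nonnegative forms of fixed even degree $q\ge4$, the basic bound has worst-case ratio $\Theta(n^{1-2/q})$.

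*Mathematics subject classification:* 90C22, 90C26, 15A69, 46G25.

*Key words:* Quartic optimization, Doubly-positive relaxation, Valid cuts, Grothendieck inequality.

## 1. Introduction

Let $F(x)=\mathcal F(x,x,x,x)$ be the quartic form of a symmetric tensor $\mathcal F\in\Re^{n^4}$, let $e$ be the all-ones vector, and consider

$$v^*:=\quad\text{Maximize}\ \ F(x)\quad\text{Subject to}\ \ -e\le x\le e.\tag{1.1}$$

Fu, Ge and Ye [8, Section 5.1] replace $x^{\otimes4}$ by a member of the cone $\Sigma^4_{n,4}$ of sums of fourth powers [9]. This gives the basic relaxation

$$\begin{aligned}v_b^*:=\quad\text{Maximize}\quad&\mathcal F\cdot\mathcal X\\ \text{Subject to}\quad&\mathcal X_{jjjj}\le1,\quad j=1,\dots,n,\\&\mathcal X\in\Sigma^4_{n,4}.\end{aligned}\tag{1.2}$$

They also build a doubly-positive relaxation in the variables $y=(x+e)/2$, and show that its value is again $v_b^*$ [8, Proposition 5.1]. They do not compare this value with $v^*$.

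For a nonnegative quadratic form, the corresponding ratio is at most $\pi/2$ by Nesterov's theorem [13]. This is the source of the 36% limit in [8, Theorem 4.1]. We ask what replaces $\pi/2$ for (1.2), and how far the natural strengthenings of (1.2) can reduce it.

The members of $\Sigma^4_{n,4}$ are exactly the tensors $\mathrm E\,\xi^{\otimes4}$, where $\xi$ is a random vector with finitely many values. Hence (1.2) reads

$$\text{Maximize}\ \ \mathrm EF(\xi)\quad\text{Subject to}\ \ \mathrm E\xi_j^4\le1,\quad j=1,\dots,n.\tag{1.3}$$

We study three additional requirements:

$$\xi\ge-e,\tag{P}$$

$$\mathrm E\,g_i(\xi)\ge0,\quad i=1,\dots,N,\tag{C}$$

$$\mathrm E\,(1-\xi_j^2)\,\ell(\xi)^2\ge0\quad\text{for all }j\text{ and all affine functions }\ell.\tag{L}$$

Condition (P) makes the moment tensor of $y$ completely positive, and in particular doubly-positive. As in [8], only the nonnegativity of $y$ is used; imposing $e-y\ge0$ as well would give back (1.1). In (C), each $g_i$ is a *valid cut*, meaning a polynomial of degree at most four that is nonnegative on the box. Condition (L) says that the localizing matrices of Lasserre's second level [11] are positive semidefinite.

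For nonnegative forms, we prove that the worst-case ratio of (1.3) is $\Theta(\sqrt n)$. It remains of this order under (P) and any fixed list of at most $2^{\sqrt n}$ cuts. Under (L), with or without (P), it is $\Theta(n^{2/5})$. The last section treats the basic relaxation in higher degrees.

Our lower bounds use actual random vectors, so they persist when $\Sigma^4_{n,4}$ is replaced by any tractable outer approximation. They differ in this respect from sum-of-squares gaps on the sphere, such as those of Bhattiprolu et al. [2], where the relaxation over $\Sigma^4_{n,4}$ is exact.

The closest earlier work is in Banach space theory. With $|F|$ in place of $F$, the value of (1.3) is the 4-dominated norm of $F$ on $\ell_\infty^n$. Bounded polynomials of degree above two need not be dominated (see Botelho and Pellegrino [5]), so mere unboundedness of the ratio should not be regarded as new. We know of no earlier determination of its order, or of the effect of (C) and (L). Our upper bounds rest on multilinear Grothendieck inequalities of the kind developed by Blei [3], Tonge [15], Carne [6] and Bombal et al. [4]. We prove the two versions that we need.

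Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $C$ is an absolute constant that may change from line to line. A *sign* is uniform on $\{-1,1\}$. For a tensor $\mathcal T$ of order $q$, let $\|\mathcal T\|$ be the maximum of $|\mathcal T(x^1,\dots,x^q)|$ over $x^1,\dots,x^q\in[-1,1]^n$. For a form of degree $q$, polarization gives

$$\|\mathcal F\|\le\frac{q^q}{q!}\max_{-e\le x\le e}|F(x)|.\tag{1.4}$$

We use two standard probabilistic facts.

* *Hypercontractivity* [14, Chapters 9 and 11]. If $f$ is a polynomial of degree at most $r$ in independent signs or standard Gaussians, then $\|f\|_{L_p}\le(p-1)^{r/2}\|f\|_{L_2}$ for $p\ge2$.
* *Random matrices* [16, Theorem 4.4.5]. An $a\times b$ matrix of independent signs has spectral norm at most $C\sqrt{a+b}$, except with probability at most $\exp(-a-b)$.

## 2. The Basic Quartic Relaxation

Without a sign assumption on $F$, the worst case is easy to find.

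**Proposition 2.1.** *Every quartic form satisfies $v_b^*\le nv^*$, and the factor $n$ is attained.*

*Proof.* Since $v^*\ge0$, homogeneity gives $F(x)\le v^*\sum_jx_j^4$ on $\Re^n$, which proves the bound. For $F=2\sum_jx_j^4-|x|^4$, we have $F\le2|x|^2-|x|^4\le1$ on the box, and $v^*=1$. Take $\xi=n^{1/4}e_j$, where $e_j$ is a uniformly random coordinate vector. This is feasible for (1.3) and has value $n$. □

The counterpart of a positive semidefinite objective is a nonnegative form. Here the answer is different.

**Theorem 2.1.** *Every quartic form satisfies*

$$v_b^*\le C\sqrt n\max_{-e\le x\le e}|F(x)|.$$

*In particular, $v_b^*\le C\sqrt n\,v^*$ if $F$ is nonnegative. Conversely, there is a sum of squares of quadratic forms with $v^*=1$ and $v_b^*\ge\sqrt n/2$.*

When all its weights equal one, the following lemma is the inequality of Blei and Tonge [3, 15]. We need arbitrary weights. The proof combines Poisson sampling with product expansions and power series in the spirit of Blei [3] and Krivine [10].

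**Lemma 2.1.** *For each $q\ge2$ there is a constant $K_q$ with the following property. Suppose that finitely many weights $p_s\ge0$ and vectors $u_s^1,\dots,u_s^q\in[-1,1]^n$ satisfy*

$$\sum_sp_s(u^k_{s,j})^2\le1\quad\text{for all }j,k.\tag{2.1}$$

*Then $\big|\sum_sp_s\mathcal T(u_s^1,\dots,u_s^q)\big|\le K_q\|\mathcal T\|$ for every tensor $\mathcal T$ of order $q$.*

*Proof.* In this proof, functions and products other than $\otimes$ act entrywise. Let $A$ be the set of tensors

$$\mathcal X=\sum_sp_s\,u_s^1\otimes\cdots\otimes u_s^q$$

arising from systems as in the statement. Let $B$ be the convex hull of the tensors $x^1\otimes\cdots\otimes x^q$ with all $x^k$ in the box.

Both sets are convex and symmetric, $B$ has nonempty interior, and $B\subseteq A$. By Cauchy–Schwarz, members of $A$ have entries in $[-1,1]$. Thus the gauges $\|\cdot\|_A\le\|\cdot\|_B$ are norms. The set $A$ is closed under entrywise products, as one sees by multiplying the weights and the vectors of two systems. So $\|\cdot\|_A$ is submultiplicative. It suffices to prove $A\subseteq K_qB$, which we do by induction on $q$.

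First, fix $\mathcal X\in A$ with $P:=\sum_sp_s>0$, and put

$$w_s^k=e-\sqrt{e-(u_s^k)^2},\qquad\mathcal D=\sum_sp_s\Big(e^{\otimes q}-\bigotimes_{k=1}^q(e-w_s^k)\Big).$$

We have $0\le w_s^k\le(u_s^k)^2$, so $\sum_sp_s(w_s^k)^2\le\sum_sp_sw_s^k\le e$. Expand $\mathcal D$ according to the nonempty set of positions occupied by a vector $w_s^k$. A term with one such position lies in $B$, and the term with $q$ such positions lies in $A$. By induction, a term with $r$ such positions, $1<r<q$, lies in $K_rB$. Hence

$$\|\mathcal D\|_A\le D:=q+1+\sum_{r=2}^{q-1}\binom qrK_r.$$

For $q=2$ the sum is empty, and no induction hypothesis is used.

Secondly, let $\theta=1/(3D)$. Draw a Poisson number $L$ with mean $\theta P$, and independent indices $s_1,\dots,s_L$ with probabilities $p_s/P$. For each $l$, independently draw $(\epsilon_l^1,\dots,\epsilon_l^q)$ uniformly among the sign vectors with product one. Define the box vectors

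$$z^k=\sin\Big(\sum_{l=1}^L\epsilon_l^k\arcsin u^k_{s_l}\Big)=\sum_{|I|\text{ odd}}(-1)^{(|I|-1)/2}\prod_{l\in I}\epsilon_l^ku^k_{s_l}\prod_{l\notin I}(e-w^k_{s_l}),$$

where $I\subseteq\{1,\dots,L\}$. Then $\mathcal R=\mathrm E\,z^1\otimes\cdots\otimes z^q$ lies in $B$.

Any $q-1$ of the signs $\epsilon_l^1,\dots,\epsilon_l^q$ are independent. Averaging over the signs therefore leaves only the terms in which all $q$ factors use the same set $I$. It follows that

$$\begin{aligned}\mathcal R&=\exp(-\theta P)\sum_{L\ge0}\frac{\theta^L}{L!}\sum_{i\text{ odd}}(-1)^{q(i-1)/2}\binom Li\mathcal X^i\,(Pe^{\otimes q}-\mathcal D)^{L-i}\\&=\exp(-\theta\mathcal D)\sum_{i\text{ odd}}(-1)^{q(i-1)/2}\frac{(\theta\mathcal X)^i}{i!}.\end{aligned}$$

By submultiplicativity,

$$\|\mathcal R-\theta\mathcal X\|_A\le\exp(\theta D)\sinh\theta-\theta\le\theta/2.$$

Finally, let $\rho=\sup_{\mathcal X\in A}\|\mathcal X\|_B$, which is finite. We have shown that $\theta\|\mathcal X\|_B\le1+\rho\theta/2$ for every $\mathcal X\in A$. So $\rho\le2/\theta$, and $K_q=6D$ works. □

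*Proof of Theorem 2.1.* Write a feasible tensor of (1.2) as $\mathcal X=\sum_sp_su_s^{\otimes4}$, with $p_s\ge0$ and $\|u_s\|_\infty=1$. Then $\sum_sp_s\le\sum_j\mathcal X_{jjjj}\le n$, and hence

$$\sum_sp_su_{s,j}^2\le\Big(\sum_sp_s\Big)^{1/2}\mathcal X_{jjjj}^{1/2}\le\sqrt n.$$

Lemma 2.1 with weights $p_s/\sqrt n$, followed by (1.4), gives the upper bound.

For the converse, let $m$ be the largest power of two with $2m\le n$. Let $h_1,\dots,h_m$ be the rows of a Hadamard matrix. On $2m$ of the variables, written $(u,z)\in\Re^m\times\Re^m$, define

$$F(u,z)=\frac1{m^2}\sum_{t=1}^mu_t^2\,(h_t^Tz)^2.\tag{2.2}$$

On the box $F\le|z|^2/m\le1$, with equality at the vertices. The vector $\xi=(m^{1/4}e_t,h_t)$, with $t$ uniform, is feasible for (1.3). Its value is $\sqrt m\ge\sqrt n/2$. □

This $\xi$ also satisfies (P). On the other hand, (L) gives

$$\mathrm EF\le m^{-2}\sum_t\mathrm E(h_t^Tz)^2\le1$$

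for the form (2.2). So valid constraints can remove a fraction $1-O(n^{-1/2})$ of the bound (1.2) for a sum-of-squares objective, in contrast with the quadratic limit of 36%.

## 3. Complete Positivity and Valid Cuts

The cuts $(1-u_t^2)(h_t^Tz)^2\ge0$ just used depend on the objective. Entrywise nonnegativity, products of bound factors and triangle inequalities are lists fixed in advance. We show that a fixed list must be very long to improve the order $\sqrt n$.

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ with the following property. For any $N\ge2$ valid cuts, there is a nonzero sum of squares of quadratic forms for which* (1.3)*, with* (P) *and* (C) *added, has value at least*

$$\kappa\min\Big\{\sqrt n,\ \frac n{\ln N}\Big\}\,v^*.$$

*Proof.* If $n$ is odd, set the last variable to zero. Write $x=(u,z)\in\Re^m\times\Re^m$. We use the form (2.2), but now $h_1,\dots,h_m$ are the rows of a matrix $H$ of independent signs. Put

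$$K=\max\{\sqrt m,\ \ln(4N)\},\qquad M=\sqrt K,\qquad w=\eta/K^2,$$

where $\eta\in(0,1/2)$ is a small absolute constant. Note that $K>2$ and $mw\le\eta$.

Let $\pi$ be the product law in which each $z_j$ is a sign and each $u_t$ is the average of four independent signs. Obtain $\mu_t$ from $\pi$ by setting $u_t=M$, and $z=\pm h_t$ with equal probabilities. Let $\xi$ have the law

$$\mu=(1-mw)\pi+w\sum_{t=1}^m\mu_t.$$

Then (P) holds, $\mathrm E_\mu z_j^4=1$, and $\mathrm E_\mu u_t^4\le1/4+\eta\le1$. Moreover,

$$\mathrm E_\mu F\ge mwM^2=\eta m/K.\tag{3.1}$$

Fix a valid cut $g$, and let $\bar g=\mathrm E_\pi g$. All our laws are invariant under $z\mapsto-z$, so we may replace $g$ by its even part in $z$, which is again valid. Hypercontractivity gives $\|g\|_{L_4(\pi)}\le9\|g\|_{L_2(\pi)}$. Hölder's inequality then yields

$$\|g\|_{L_2(\pi)}\le81\|g\|_{L_1(\pi)}=81\bar g.$$

Let $P_0=1,P_1,\dots,P_4$ be the orthonormal polynomials of the five-point law of $u_t$ under $\pi$. Choose an absolute constant $B$ with $|P_r(s)|\le B\max\{1,|s|\}^r$. Average $g$ under $\pi$ over all coordinates of $u$ except $u_t$. For real $u_t$ and sign vectors $z$, the result has the form

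$$g_0(z)+\sum_{r=1}^4c_{t,r}P_r(u_t)+\sum_{r=1}^2\sum_{i<j}c_{t,r,i,j}P_r(u_t)z_iz_j,$$

because $g$ has degree at most four and is even in $z$. Here $g_0(z)=\mathrm E_ug(u,z)\ge0$. By Bessel's inequality, the squares of all the coefficients $c$, over all $t$, sum to at most $(81\bar g)^2$. We obtain

$$\mathrm E_\mu g\ge(1-\eta)\bar g+w\sum_{r=1}^4P_r(M)\sum_tc_{t,r}+wR,\tag{3.2}$$

where

$$R=\sum_t\sum_{i<j}\Big(\sum_{r=1}^2P_r(M)c_{t,r,i,j}\Big)h_{t,i}h_{t,j}.$$

First, for $r=1,2$, Cauchy–Schwarz gives

$$\Big|P_r(M)\sum_tc_{t,r}\Big|\le81BK\sqrt m\,\bar g\le CK^2\bar g.$$

Secondly, let $r=3$ or $4$. A product of two or more factors $P_r(u_t)$ with distinct $t$ is orthogonal to every polynomial of degree at most four. Hence

$$0\le\mathrm E_\pi\Big[g\prod_t\big(1\pm P_r(u_t)/B\big)\Big]=\bar g\pm\frac1B\sum_tc_{t,r},$$

and again $|P_r(M)\sum_tc_{t,r}|\le CK^2\bar g$.

Thirdly, $R$ is quadratic in the entries of $H$, and $\|R\|_{L_2}\le CK\bar g$. Hypercontractivity with $p=K$ and Markov's inequality give $|R|\le3K\|R\|_{L_2}\le CK^2\bar g$, except with probability at most $3^{-K}\le1/(4N)$.

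So, with probability at least $3/4$, inequality (3.2) gives $\mathrm E_\mu g\ge(1-C\eta)\bar g$ for all $N$ cuts. For small enough $\eta$, this proves (C). With probability at least $3/4$, the spectral norm of $H$ is at most $C\sqrt m$, and then $v^*\le C$. Choose $H$ with both properties and apply (3.1). □

Together with Theorem 2.1, this shows that the worst-case ratio for nonnegative forms is $\Theta(\sqrt n)$ for every list of at most $2^{\sqrt n}$ cuts. A bounded ratio requires $2^{\Omega(n)}$ cuts.

## 4. How Much Tighter the Localized Model Is

Condition (L) contains infinitely many cuts, so Theorem 3.1 does not cover it. Define

$$v_{\rm loc}^*:=\sup\{\mathrm EF(\xi):\ \xi\text{ satisfies (L)}\}.$$

Taking $\ell=1$ and $\ell=x_j$ gives $\mathrm E\xi_j^4\le\mathrm E\xi_j^2\le1$. Thus $v^*\le v_{\rm loc}^*\le v_b^*$. Although this model solves the Hadamard example exactly, its worst-case ratio is still polynomial.

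**Theorem 4.1.** *Every quartic form satisfies*

$$v_{\rm loc}^*\le Cn^{2/5}\max_{-e\le x\le e}|F(x)|.$$

*Conversely, there are a nonzero nonnegative quartic form $F$ and a random vector $\xi$ satisfying both* (L) *and* (P) *such that $\mathrm EF(\xi)\ge\kappa n^{2/5}v^*$, where $\kappa>0$ is an absolute constant.*

### 4.1. The upper bound

We split $\xi$ according to the sizes of its entries. Lemma 2.1 handles every term except those with exactly two very large factors. For these we use (L) and the next lemma, whose proof follows the classical truncation proof of Grothendieck's inequality [7, Chapter 1].

**Lemma 4.1.** *Let $V$ be a real Hilbert space. Suppose that $u_i,v_j,w_k\in V$ and $\mathcal W_l\in V\otimes V\otimes V$ all have Hilbert norm at most one. Then*

$$\Big|\sum_{i,j,k,l}\mathcal F_{ijkl}\langle u_i\otimes v_j\otimes w_k,\mathcal W_l\rangle\Big|\le432\|\mathcal F\|.$$

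*Proof.* Let $\beta$ be the supremum of the left side over all spaces and vectors; it is finite. By projecting, we may take $V$ finite-dimensional. Let $g,g',g''$ be independent standard Gaussian vectors in $V$, and set

$$\hat u(g)=|u|\operatorname{sign}\langle u,g\rangle,\qquad f_l=\langle g\otimes g'\otimes g'',\mathcal W_l\rangle.$$

Since $\mathrm E[\hat u(g)g]=\sqrt{2/\pi}\,u$, we have

$$\mathrm E[\hat u_i(g)\hat v_j(g')\hat w_k(g'')f_l]=(2/\pi)^{3/2}\langle u_i\otimes v_j\otimes w_k,\mathcal W_l\rangle.$$

Multiply by $\mathcal F_{ijkl}$, sum, and split each $f_l$ according to whether $|f_l|\le108$. The bounded parts contribute at most $108\|\mathcal F\|$.

Hypercontractivity gives $\mathrm Ef_l^4\le27^2$, so the remaining parts have $L_2$ norm at most $1/4$. Their contribution is an expression of the original kind, with $V$ replaced by the Gaussian $L_2$ space. It is therefore at most $\beta/4$. As $(2/\pi)^{3/2}>1/2$, we get $\beta/2\le108\|\mathcal F\|+\beta/4$. □

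*Proof of the upper bound in Theorem 4.1.* Let $\xi$ satisfy (L), and put $Y=\mathrm E\xi\xi^T$. Mixing in an arbitrarily small amount of the uniform law on the vertices, we may assume $Y\succ0$. Condition (L) gives $Y_{jj}\le1$ and $\mathrm E\,\xi_j^2\xi\xi^T\preceq Y$.

First, we normalize $\xi$ by Lewis's change of density [12]. Maximize $\det W$ over the compact set

$$\{W\succeq0:\ \mathrm E(\xi^TW\xi)^2\le n^2\}.$$

At a maximizer, $W\succ0$ and the constraint is active. The multiplier rule gives $W^{-1}=\lambda\,\mathrm E[(\xi^TW\xi)\xi\xi^T]$, and the inner product with $W$ shows that $\lambda=1/n$. Hence $(W^{-1})_{jj}\le1$ by Cauchy–Schwarz. The matrix $Z=Y+W^{-1}$ satisfies

$$Z_{jj}\le2,\qquad\mathrm E\,\xi_j^2\xi\xi^T\preceq Z,\qquad\mathrm E(\xi^TZ^{-1}\xi)^2\le n^2.$$

Keep $Z$ fixed. Replace each nonzero value $x$ of $\xi$, taken with probability $p$, by $x/\tau$ with probability $p\tau^4$, where

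$$\tau^4=\frac1{2n}\sum_jx_j^4+\frac1{2n^2}(x^TZ^{-1}x)^2.$$

The new probabilities sum to at most one, and we put the remaining mass at the origin. This does not change $\mathrm E\xi^{\otimes4}$. With $\zeta=Z^{-1/2}\xi$, we now have

$$\mathrm E\xi_j^4\le1,\qquad\mathrm E\,\xi_j^2\zeta\zeta^T\preceq I,\qquad\sum_j\xi_j^4\le2n,\qquad|\zeta|^2\le2n,\tag{4.1}$$

where the last two inequalities hold for every value of $\xi$.

Secondly, write $\xi=\sum_{a=0}^J\xi^{(a)}$. The vector $\xi^{(0)}$ keeps the entries of absolute value at most one, and for $a\ge1$ the vector $\xi^{(a)}$ keeps those with absolute value in $(2^{a-1},2^a]$. By (4.1), we can take $2^J\le3n^{1/4}$. Define the symmetric array

$$T(a,b,c,d)=\mathrm E\,\mathcal F(\xi^{(a)},\xi^{(b)},\xi^{(c)},\xi^{(d)}).$$

Markov's inequality gives $\mathrm E(2^{-a}\xi_j^{(a)})^2\le16^{1-a}$. For $a\le b\le c\le d$, apply Lemma 2.1 to

$$4^{a-b}2^{-a}\xi^{(a)},\qquad2^{-b}\xi^{(b)},\qquad2^{-c}\xi^{(c)},\qquad2^{-d}\xi^{(d)},$$

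with weights equal to $16^{b-1}$ times the probabilities. This gives

$$|T(a,b,c,d)|\le C\,2^{c+d-a-b}\|\mathcal F\|.\tag{4.2}$$

Thirdly, for $c\ge0$ and $d\ge1$ we claim that

$$\Big|\sum_{a,b=0}^JT(a,b,c,d)\Big|\le Cn\,2^{-c-2d}\|\mathcal F\|.\tag{4.3}$$

Put $\mathcal W_l=\mathrm E[\xi_l^{(d)}\,\zeta\otimes\zeta\otimes\xi^{(c)}]$. The sum in (4.3) equals

$$\sum_{i,j,k,l}\mathcal F_{ijkl}\langle Z^{1/2}e_i\otimes Z^{1/2}e_j\otimes e_k,\mathcal W_l\rangle.$$

We have $|\xi^{(c)}|^2\le8n4^{-c}$, $|\xi_l^{(d)}|\le2^{1-d}\xi_l^2$ and $\mathrm E|\xi_l^{(d)}|\le8^{1-d}$. Mark an independent copy by a tilde. Integrating over that copy first and using (4.1), we find

$$\begin{aligned}|\mathcal W_l|^2&\le8n4^{-c}\,\mathrm E\big[|\xi_l^{(d)}|\,|\tilde\xi_l^{(d)}|\,(\zeta^T\tilde\zeta)^2\big]\\&\le8n4^{-c}\,2^{1-d}\,\mathrm E\big[|\xi_l^{(d)}|\,|\zeta|^2\big]\le256\,n^24^{-c}16^{-d}.\end{aligned}$$

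Since $|Z^{1/2}e_i|^2\le2$, Lemma 4.1 proves (4.3).

Finally, we combine the two estimates. For levels $c\le d$, put $r=2c+3d$ and $s=d-c$. These nonnegative integers determine $c$ and $d$, and

$$c+d=\frac{2r-s}5,\qquad c+2d=\frac{3r+s}5.$$

Call the pair, in either order, *heavy* if $2^r\ge n$, and *light* otherwise. Summing geometric series in $r$ and $s$ gives

$$\sum_{c\le d\text{ light}}2^{c+d}\le Cn^{2/5},\qquad\sum_{c\le d\text{ heavy}}n2^{-c-2d}\le Cn^{2/5}.\tag{4.4}$$

A heavy pair $c\le d$ has $d\ge1$. It also has $2^c\ge n^{1/8}/6$, because $2^d\le3n^{1/4}$.

Let $h(a,b,c,d)$ count the heavy pairs among the six pairs of positions. Summing over all quadruples of levels,

$$\mathrm EF(\xi)=\sum hT+\sum(1-h)T.$$

By symmetry, the first sum is six times the sum of $T$ over the quadruples whose last pair is heavy. By (4.3) and (4.4), it is at most $Cn^{2/5}\|\mathcal F\|$.

In the second sum, the terms with $h=1$ vanish. Sort each remaining quadruple as $a\le b\le c\le d$, at the cost of a factor 24. If $h=0$, then $(c,d)$ is light. By (4.2) and (4.4), these terms total at most $Cn^{2/5}\|\mathcal F\|$. If $h\ge2$, then at least three positions belong to heavy pairs, so $2^b\ge n^{1/8}/6$. By (4.2), these terms total at most

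$$C4^Jn^{-1/8}\|\mathcal F\|\le Cn^{3/8}\|\mathcal F\|.$$

As $3/8<2/5$, inequality (1.4) finishes the proof. □

### 4.2. A matching example

In (2.2), a large coordinate $u_t$ determines $z$, and (L) detects this. We now use blocks of large coordinates, so that each block is compatible with many vectors $z$.

*Proof of the lower bound in Theorem 4.1.* It suffices to treat $n=2m$, where $m=d^5$ and $d\ge4$ is a power of two. Larger intermediate dimensions follow by adding unused variables, and the finitely many smaller ones by taking $F=x_1^4$, after decreasing $\kappa$.

We start with the standard BCH family of sign vectors (cf. [1]). For $\lambda,\nu$ in the field with $d$ elements, take the vector with entries $(-1)^{\operatorname{tr}(\lambda s+\nu s^3)}$, indexed by the field elements $s$. List each of these $d^2$ vectors $d$ times, as $a_1,\dots,a_{d^3}$. For uniform $i$ and $v\in\Re^d$,

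$$\mathrm E_i\,a_i^Te=1,\qquad\mathrm E_i(a_i^Tv)^2=|v|^2,\qquad\mathrm E_i(a_i^Tv)^4\le3|v|^4.\tag{4.5}$$

These follow from orthogonality of characters. In the last one, only quadruples with $\sum s_j=\sum s_j^3=0$ contribute, and each consists of two equal pairs. Indeed, this is clear if $s_1+s_2=0$. Otherwise the equations give $s_1+s_2=s_3+s_4$ and $s_1s_2=s_3s_4$.

Write $x=(u,z)\in\Re^m\times\Re^m$, and divide $u$ into $d^4$ blocks $u^k\in\Re^d$. For each of the $d^7$ indices $t=(k,i)$, set $\alpha_t(u)=a_i^Tu^k/d$. Then $|\alpha_t|\le1$ on the box, and (4.5) gives

$$\sum_t\alpha_t(u)^2=d|u|^2,\qquad\sum_t\alpha_t(u)^4\le\frac3d\sum_k|u^k|^4\le3\sum_ju_j^4.\tag{4.6}$$

Let the vectors $h_t\in\{-1,1\}^m$ be independent and uniform, and define

$$G(u,z)=\frac1{m^2}\sum_t\alpha_t(u)^2\big((h_t^Tz)^2-|z|^2\big).$$

First, we bound $G$ at integer points. Fix $z$ with $|z|^2\le4m$, and let $S_t=(h_t^Tz)^2/m$. Comparison with Gaussian moments gives $\mathrm ES_t^r\le8^rr!$. Consequently,

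$$\mathrm E\exp\big(\lambda(S_t-\mathrm ES_t)\big)\le\exp(128\lambda^2)\quad\text{for all real }\lambda\le1/16.$$

For $\lambda\ge0$ this follows by summing the exponential series. For $\lambda<0$, use $\exp(-s)\le1-s+s^2/2$ for $s\ge0$.

Since $mG=\sum_t\alpha_t^2(S_t-\mathrm ES_t)$, Markov's inequality and (4.6) give

$$\begin{aligned}\Pr(G<-L)&\le\exp(Cm-Lm)&&\text{if }\textstyle\sum_ju_j^4\le16m,\\\Pr(G>L)&\le\exp(Cm-Lm/16)&&\text{if }u\in\{-1,0,1\}^m.\end{aligned}$$

In both cases $|u|^2\le4m$. The number of integer vectors in $\Re^m$ of squared length at most $4m$ is at most

$$\exp(4m)\Big(\sum_{j\in\mathbb Z}\exp(-j^2)\Big)^m\le\exp(5m).$$

So for a large absolute constant $L$, with probability at least $3/4$, neither bad event occurs at any integer pair $(u,z)$ in its range.

Let $H$ be the matrix with rows $h_t$, and let $H_k$ consist of the $d^3$ rows belonging to block $k$. Except with probability at most $(d^4+1)\exp(-m)<1/4$, we also have

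$$H^TH\preceq Cd^7I,\qquad H_k^TH_k\preceq Cd^5I\quad\text{for all }k.\tag{4.7}$$

Fix vectors $h_t$ with all these properties.

Secondly, we pass to real points by rounding each coordinate, independently and without bias, to an adjacent integer. Since $G$ is affine in each $z_j$, its bounds extend to all real $z$ with $|z|^2\le m$. Rounding $u$ to $\tilde u$ gives

$$\mathrm EG(\tilde u,z)=G(u,z)+\sum_j\operatorname{Var}(\tilde u_j)\,G(e_j,z).$$

The last sum equals $\mathrm EG(u',z)$, where $u'\in\{-1,0,1\}^m$ has independent centered entries with the same variances. Its absolute value is thus at most $L$. Also, $\sum_ju_j^4\le m$ implies $\sum_j\tilde u_j^4\le16m$. Hence, whenever $|z|^2\le m$,

$$G(u,z)\ge-2L\ \text{ if }\sum_ju_j^4\le m,\qquad G(u,z)\le2L\ \text{ if }-e\le u\le e.$$

Now $G$ is homogeneous of degree two in each of $u$ and $z$. So on all of $\Re^{2m}$,

$$G(u,z)\ge-2L\Big(\frac1m\sum_ju_j^4\Big)^{1/2}\frac{|z|^2}m\ge-\frac Lm\sum_j(u_j^4+z_j^4).$$

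It follows that

$$F=G+\frac Lm\sum_j(u_j^4+z_j^4)$$

is a nonnegative form with $0<v^*\le4L$.

Thirdly, we construct $\xi$ from two laws, both of which satisfy (P).

* Under $\mu_0$, set $u^k=(\epsilon^k+\sigma_ke)/4$ and $z=\epsilon'/2$. Here the $\sigma_k$ and the entries of $\epsilon^k$ and $\epsilon'$ are independent signs.
* Under $\mu_1$, choose $t=(k,i)$ uniformly. Set $u^k=d(a_i+e)/2$ and $z=h_t$, and set the other blocks to zero.

For an affine function $\ell=b_0+\sum_kb_k^Tu^k+b^Tz$, let

$$Q=b_0^2+\sum_k\big(|b_k|^2+(e^Tb_k)^2\big)+|b|^2.$$

Under $\mu_0$, all coordinates lie in $[-1/2,1/2]$ and $\mathrm E_{\mu_0}\ell^2\ge Q/16$. Therefore

$$\mathrm E_{\mu_0}(1-x_j^2)\ell^2\ge3Q/64.$$

Under $\mu_1$, (4.5) gives

$$\mathrm E_{\mu_1}[\ell^2\mid k]\le3\Big(b_0^2+\frac{d^2}2\big(|b_k|^2+(e^Tb_k)^2\big)+d^{-3}|H_kb|^2\Big).$$

By (4.7), this is at most $Cd^2Q$ for every $k$, and its average over $k$ is at most $CQ$.

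A coordinate of $u$ has square at most $d^2$. It vanishes unless its block is chosen, which has probability $d^{-4}$. A coordinate of $z$ has square one. In both cases,

$$\mathrm E_{\mu_1}x_j^2\ell^2\le CQ.$$

Hence the law $(1-\eta)\mu_0+\eta\mu_1$ satisfies (L) for a small absolute constant $\eta>0$. Let $\xi$ have this law.

Finally, at the point of $\mu_1$ indexed by $t=(k,i)$, we have $|u|^2\le d^3$ and $\alpha_t=(d+a_i^Te)/2$. Using (4.6),

$$F\ge G\ge\alpha_t^2-\frac{d|u|^2}m\ge\alpha_t^2-1.$$

By (4.5), the mean of $\alpha_t$ is at least $d/2$. As $F$ is nonnegative, we conclude that

$$\mathrm EF(\xi)\ge\eta\Big(\frac{d^2}4-1\Big)\ge\frac\eta8\Big(\frac n2\Big)^{2/5}.\qquad\square$$

The example also limits certificates that are stronger than sums of squares. Suppose that

$$\gamma-F=\sigma_0+\sum_j(1-x_j^2)\sigma_j,$$

where $\sigma_1,\dots,\sigma_n$ are nonnegative quadratic polynomials, and $\sigma_0$ is any polynomial that is nonnegative on $\{x\ge-e\}$. Taking expectations at $\xi$ gives $\gamma\ge\kappa n^{2/5}v^*$.

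## 5. Extensions to Forms of Higher Degree

For a form $F$ of even degree $q$, the basic relaxation is

$$v_b^*:=\quad\text{Maximize}\ \ \mathrm EF(\xi)\quad\text{Subject to}\ \ \mathrm E\xi_j^q\le1,\quad j=1,\dots,n.$$

**Proposition 5.1.** *Let $q\ge4$ be even. Every nonnegative form of degree $q$ satisfies*

$$v_b^*\le K_q\frac{q^q}{q!}\,n^{1-2/q}\,v^*.$$

*Some form of degree $q$ that is a sum of squares has $v^*=1$ and $v_b^*\ge(n/4)^{1-2/q}$.*

*Proof.* For feasible $\xi$, write $\mathrm E\xi^{\otimes q}=\sum_sp_su_s^{\otimes q}$ with $p_s\ge0$ and $\|u_s\|_\infty=1$. Then $\sum_sp_s\le n$, and Hölder's inequality gives $\sum_sp_su_{s,j}^2\le n^{1-2/q}$. Lemma 2.1 and (1.4) prove the upper bound.

For the lower bound, take $m$ and the Hadamard rows $h_t$ as in Theorem 2.1, and let

$$F(u,z)=\frac1{m^2}\sum_tu_t^{q-2}(h_t^Tz)^2.$$

This is a sum of squares with $v^*=1$. The vector $\xi=(m^{1/q}e_t,h_t)$, with $t$ uniform, is feasible and has value $m^{1-2/q}$. □

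Two questions remain for quartic forms. We do not know whether the form in Theorem 4.1 can be chosen to be a sum of squares. We also do not know the exact order of the ratio in Theorem 3.1 when $\ln N$ is much larger than $\sqrt n$.
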